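\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Log}{Log}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cA}{\mathcal{A}}
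\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Weyl}{\mathsf{W}}

\title[Closed loop equations on general compact connected Lie groups]{Closed and complete loop equations on general compact connected Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diez and Miaskiwskyi extended the master loop equation of lattice gauge theory to all compact Lie groups, but in general their equation contains observables that are not polynomials in Wilson loops. For every compact connected group we construct loop equations that involve only ordinary Wilson loops, in general in several representations. They arise from finitely many merging and twisting rules that depend only on the group. We prove that no information is lost: on a connected graph without bridges and with at least two independent cycles, and at every coupling, a gauge-invariant probability measure solves these equations if and only if it is a Gibbs measure. For $G_2$ we show that the usual merging is not a polynomial in Wilson loops, and we give two explicit rules, using only the $7$-dimensional representation, that close and are complete in this sense.
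\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Loop equations turn integration over a compact Lie group $G$ into linear relations between expectation values of Wilson loops. They go back to Makeenko and Migdal \cite{MM}, and they underlie both the rigorous large-$N$ analysis of lattice gauge theory \cite{Cha,Jaf} and the lattice bootstrap \cite{AK,KZ}. These applications depend on the fact that the equations \emph{close}: every term is again the expectation of a product of Wilson loops.

For the classical groups, closed equations at finite $N$ were proved by Chatterjee \cite{Cha} for $\mathrm{SO}(N)$ and by Jafarov \cite{Jaf} for $\mathrm{SU}(N)$. Other derivations, further classical groups and versions at a single location appear in \cite{SSZ,AN,CPS}. Recently Lemoine \cite{Lem} treated arbitrary smooth central actions for $\mathrm{U}(N)$. In all these cases closure comes from the completeness relation of the defining representation, which expresses the split Casimir operator through permutations and contractions.

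Diez and Miaskiwskyi \cite[Theorem~3.6]{DM} obtained a loop equation for an arbitrary compact group, in terms of two operations called merging and twisting. These produce \emph{generalized} Wilson loops, in which invariant tensors are inserted between the holonomies. For $G_2$ the inserted tensor is the multiplication table of the octonions, and they considered it unlikely that it can be removed. The same observables occur in the Goldman bracket for $G_2$ \cite{Cho}. We confirm in Proposition~\ref{prop:notclosed} that the $G_2$ merging is not a polynomial in Wilson loops, even if all representations are allowed. So the equation of \cite{DM} is in general not a relation among Wilson loop expectations. We know of no earlier closed system that determines these expectations for general $G$.

Our first main result, Theorem~\ref{thm:closed}, gives closed equations for every compact connected group. We attach a merging, a twisting and a loop equation to every equivariant polynomial map $P\colon G\to\fg_\C$. The equation of \cite{DM} comes from the gradient of a character. We show that there are finitely many maps $P$, depending only on $G$, for which all mergings and twistings of all loops are polynomials in Wilson loops, and whose span contains a first-order approximation of the radial vector field at every conjugacy class. We also give an explicit class function which, when inserted as a weight, makes the equation of \cite{DM} itself close (Corollary~\ref{cor:weighted}).

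Closure alone would be of little use, since the weighted equations may have spurious solutions concentrated where the weight vanishes. Our second main result, Theorem~\ref{thm:complete}, excludes this for the equations of Theorem~\ref{thm:closed}. Suppose that the graph is connected, has no bridges and has at least two independent cycles, as is the case for $\Z^d$ with $d\ge2$. Then their gauge-invariant solutions among probability measures are exactly the gauge-invariant Gibbs measures. This holds for all smooth central plaquette actions, in particular for the Haar measure, the Wilson action and the heat kernel action at every coupling. On a finite graph of this kind the equations therefore determine all Wilson loop expectations. The conclusion fails for a single cycle (Remark~\ref{rem:cycle}).

For general $G$ the equations couple Wilson loops in a finite generating set of representations, and the maps $P$ are obtained from the Artin--Rees lemma and not in closed form. For $G_2$ we find them explicitly (Theorem~\ref{thm:G2}). Two maps suffice, and only the $7$-dimensional representation occurs.

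Several ingredients have a history. The gradient of a character is the variation function of Goldman \cite{Gol} and the generalized Cayley map of Kostant and Michor \cite{KM}. Varying an edge along a loop that need not contain it is common in the bootstrap literature \cite{AK,KZ}. It is well known that Gibbs measures are characterized by integration by parts, or by quasi-invariance under flows, when all smooth test functions and all directions are available; see, e.g., \cite{AKPR}. Here we have neither. Our vector fields degenerate on configurations with small holonomy group, and Wilson loops, which separate gauge orbits for the unitary and full orthogonal groups \cite{Sen,Lev}, fail to do so for many other groups \cite{Lar,Yu}. Lemma~\ref{lem:separation} is a variant of the generic separation results of \cite{Sen,Vin}.

A simple example shows the mechanism. For $A\in G_2\subset\mathrm{SO}(7)$, the matrix $A-A^{-1}$ does not in general lie in $\fg_2$, and projecting it onto $\fg_2$ brings in the octonions. However,
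\[
Q(A)=A^2-A^{-2}-(1+\tr A)(A-A^{-1})
\]
does lie in $\fg_2$. The vector field $A\mapsto AQ(A)$ is thus tangent to $G_2$, and its divergence turns out to be $4\tr(A^2)-4(\tr A)^2$. Integrating by parts, we get for every $C\in G_2$
\[
\int_{G_2}\Bigl(\tr\bigl(CAQ(A)\bigr)+4\bigl(\tr(A^2)-(\tr A)^2\bigr)\tr(CA)\Bigr)\,\dif A=0 .
\]
Only traces of words in $A$ and $C$ appear. The task for a general group is to find enough vector fields of this kind.

\section{Setting}

\subsection{Covariants on Lie groups}

Throughout, $G$ is a nontrivial compact connected Lie group. We fix an invariant inner product $\kappa$ on its Lie algebra $\fg$, extended bilinearly to $\fg_\C$, and an orthonormal basis $\xi^a$. Repeated indices $a$ are summed. Let $T$ be a maximal torus, with Lie algebra $\ft$, dimension $r$ and Weyl group $\Weyl$. Representations are finite-dimensional and unitary. Standard structure theory is used as in \cite{BtD}.

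Let $R$ be the complex span of the characters of $G$. Restriction identifies $R$ with $\C[T]^\Weyl$, where $\C[T]$ is the algebra of trigonometric polynomials. Hence $R$ is a finitely generated algebra and $\C[T]$ is a finitely generated $R$-module. For a smooth map $f$ from $G$ to a vector space we write
\[
\dif f_A(\eta)=\frac{\dif}{\dif\tau}\Big|_{\tau=0}f(A\exp\tau\eta),\qquad \eta\in\fg,
\]
extended complex linearly. For a scalar function $\chi$ we put $\nabla\chi(A)=\dif\chi_A(\xi^a)\,\xi^a$. For $\Xi\colon G\to\fg$, the vector field $A\mapsto A\,\Xi(A)$ has divergence $\tr\dif\Xi$ with respect to the Haar measure.

For a representation $U$, let $\Cov(U)$ be the $R$-module of maps $F\colon G\to U$ whose components are linear combinations of matrix coefficients and which satisfy $F(hAh^{-1})=h\cdot F(A)$. Restriction to $T$ embeds it in $\C[T]\otimes U$, so all its submodules are finitely generated. Elements $P$ of $\Cov(\fg_\C)$ are called \emph{fields}, and they are \emph{real} if they take values in $\fg$. For a field $P$ we have $\dif P\in\Cov(\End\fg_\C)$. By equivariance, $P(A)$ lies in the complexified Lie algebra of every maximal torus containing $A$. Differentiating the equivariance gives
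\begin{equation}\label{eq:equivariance}
\dif P_A\circ(1-\Ad_A^{-1})=\ad P(A).
\end{equation}

\subsection{Wilson loops}

Let $\Lambda$ be a finite or countable directed graph. An edge $e$ runs from $\partial_-e$ to $\partial_+e$. A configuration $g$ assigns an element $g_e\in G$ to each edge, and $\Omega$ is the compact space of configurations. We put $g_{e^{-1}}=g_e^{-1}$ and $g(l)=g_{e_1}\cdots g_{e_n}$ for a path $l=e_1\cdots e_n$. A gauge transformation $h$ acts by $g_e\mapsto h(\partial_-e)\,g_e\,h(\partial_+e)^{-1}$.

\begin{definition}
For a loop $l$ and a class function $\chi$, put $W_{\chi,l}(g)=\chi(g(l))$. If $\chi\in R$, we call this a \emph{Wilson loop}. The algebra $\cW$ generated by the Wilson loops is the algebra of \emph{Wilson polynomials}. Similarly, $\cW_2$ is the algebra of functions on $G\times G$ generated by $\chi(w(A,B))$, where $\chi\in R$ and $w$ is a word in $A^{\pm1},B^{\pm1}$.
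\end{definition}

No constant matrices may be inserted in these words. If the characters of $\rho_1,\dots,\rho_n$ generate $R$, then $\cW$ is generated by the traces of holonomies in these representations.

An \emph{action} consists of a family of loops $p$, the plaquettes, such that each edge lies in finitely many of them, and of smooth real class functions $S_p$. Put $S_e=\sum_{p\ni e}W_{S_p,p}$. A probability measure on $\Omega$ is a \emph{Gibbs measure} if, for every $e$, the conditional law of $g_e$ given all other edges is proportional to $\exp(S_e)\,\dif g_e$. This is equivalent to the usual definition \cite[Theorem~1.33]{Geo}. On a finite graph, the only Gibbs measure is the one proportional to $\exp(\sum_pW_{S_p,p})\prod_e\dif g_e$. The Haar measure has $S_p=0$, the Wilson action has $S_p=\beta\operatorname{Re}\tr_\rho\in R$, and for the heat kernel action $S_p$ is the logarithm of the heat kernel.

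\section{Integration by parts and closed loop equations}

\subsection{Merging and twisting along a field}

For a field $P$ and a smooth class function $\chi$, define
\begin{equation}\label{eq:rules}
\sM_P(\chi;A,B)=\dif\chi_B\bigl(P(A)\bigr),\qquad
\sT_P(A,B)=\tr\bigl(\dif P_A\circ\Ad_B\bigr).
\end{equation}
Fix an edge $e$ and a loop $u$ based at $\partial_+e$. Let $X=X_{P,u,e}$ be the vector field on $\Omega$ that moves only $g_e$, in the direction $g_e\,P(g(u))$. It is gauge invariant.

For a loop $l$, let $E(l)$ be the set of positions $j$ at which $e^{\sigma_j}$ occurs, with $\sigma_j=\pm1$. Cut $l=l_j^-l_j^+$ just after this occurrence if $\sigma_j=1$, and just before it if $\sigma_j=-1$. Then $l_j=l_j^+l_j^-$ is a loop at $\partial_+e$. We define the \emph{merging} of $W_{\chi,l}$ with $u$, and the \emph{twisting} of $u$, by
\[
\cM(W_{\chi,l})=\sum_{j\in E(l)}\sigma_j\,\sM_P\bigl(\chi;g(u),g(l_j)\bigr),\qquad
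\cT=\sum_{j\in E(u)}\sigma_j\,\sT_P\bigl(g(u),g(u_j^+)^{-1}\bigr).
\]
Note that $u_j^+$ is a loop at $\partial_+e$.

\begin{lemma}\label{lem:ibp}
We have $XW_{\chi,l}=\cM(W_{\chi,l})$ and $\Div X=\cT$. For Wilson loops $W_1,\dots,W_q$, $q\geq0$, every Gibbs measure satisfies
\begin{equation}\label{eq:LE}
\sum_{i=1}^q\E\Bigl[\cM(W_i)\prod_{k\ne i}W_k\Bigr]
+\E\Bigl[\cT\prod_kW_k\Bigr]
+\sum_{p\ni e}\E\Bigl[\cM(W_{S_p,p})\prod_kW_k\Bigr]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Replacing $g_e$ by $g_e\exp\tau\eta$ inserts $\exp(\sigma_j\tau\eta)$ between $g(l_j^-)$ and $g(l_j^+)$ for each $j\in E(l)$. This gives the first formula. It also shows that the left-trivialized derivative of $g_e\mapsto g(u)$ is $\sum_j\sigma_j\Ad_{g(u_j^+)}^{-1}$, and the second formula follows by the chain rule. With $F=\prod_kW_k$, equation \eqref{eq:LE} reads
\begin{equation}\label{eq:LEshort}
\E\bigl[XF+F\Div X+F\,XS_e\bigr]=0 .
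\end{equation}
It follows by conditioning on the other edges from $\int_G\Div(F\exp(S_e)X)\,\dif g_e=0$.
\end{proof}

For $P=\nabla\tr_\rho$ we get
\[
\sM_P(\tr_\rho;A,B)=\tr_\rho(A\xi^a)\tr_\rho(B\xi^a),\qquad
\sT_P(A,B)=\tr_\rho(AB\xi^aB^{-1}\xi^a),
\]
which are the merging and twisting of \cite{DM}; the case $B=1$ gives their Casimir term. The gradient of $W_{\chi,l}$ in the variable $g_e$ is
\begin{equation}\label{eq:gradient}
\sum_{j\in E(l)}\sigma_j\,X_{\nabla\chi,\,l_j,\,e}.
\end{equation}
Summing the corresponding equations over all factors of $F$, and integrating by parts once more, gives $\int\Delta F\,\nu=\int F\,\Delta\nu$, where $\nu$ is the density of $g_e$. Written out, this is \cite[Theorem~3.6]{DM}.

\begin{definition}\label{def:radial}
A field $P$ is \emph{closing} if $\sT_P\in\cW_2$ and $\sM_P(\chi;\cdot,\cdot)\in\cW_2$ for all $\chi\in R$. It is \emph{radial at} $s\in G$ if $P(s)=0$ and $\dif P_s$ is the orthogonal projection onto $\ker(\Ad_s-1)$. A \emph{radial system} is a finite set $\cP$ of real closing fields whose $R$-span contains, for each $s\in T$, a field that is radial at $s$.
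\end{definition}

By equivariance, the span then contains a radial field at every $s\in G$. Taking real parts, we may choose this field real and with real coefficients in $R$.

Since $\sM_P$ is a derivation in $\chi$, it suffices to check the condition on $\sM_P$ for generators of $R$. Let $P\otimes\dif h$ denote the endomorphism $\eta\mapsto\dif h(\eta)P$. For $h\in R$ we have
\begin{equation}\label{eq:leibniz}
\dif(hP)=h\,\dif P+P\otimes\dif h,\qquad
\tr\bigl((P\otimes\dif h)_A\circ\Ad_B\bigr)=\sM_P(h;BAB^{-1},A).
\end{equation}
Hence the closing fields form an $R$-module. It is stable under complex conjugation.

\subsection{Construction of closing fields}

For a representation $\pi$ on $V_\pi$, let $\cA_\pi\subset\Cov(\End V_\pi)$ be the $R$-span of the maps $A\mapsto\pi(A)^k$, $k\in\Z$. Put
\[
\cL_\pi=\{P\in\Cov(\fg_\C):\pi\circ P\in\cA_\pi\}.
\]
For the rest of this section, fix $\rho=\rho_1\oplus\dots\oplus\rho_n$ such that the characters of the $\rho_i$ generate $R$. Then $\rho$ is faithful. Define the $R$-module
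\[
\cN=\cA_{\Ad}+\operatorname{span}\{P\otimes\dif h:P\in\cL_\rho,\ h\in R\}\subset\Cov(\End\fg_\C).
\]

\begin{lemma}\label{lem:criterion}
If $P\in\cL_\rho$ and $\dif P\in\cN$, then $P$ is closing.
\end{lemma}

\begin{proof}
Let $P'\in\cL_\rho$, say $\rho(P'(A))=\sum_ka_k(A)\rho(A)^k$. Then
$\sM_{P'}(\tr_{\rho_i};A,B)=\sum_ka_k(A)\tr_{\rho_i}(A^kB)$.
So $\sM_{P'}(\chi;\cdot,\cdot)\in\cW_2$ for all $\chi\in R$. By \eqref{eq:leibniz}, and since $\tr(\Ad_A^k\Ad_B)=\tr_{\Ad}(A^kB)$, the function $\tr(N_A\Ad_B)$ lies in $\cW_2$ for every $N\in\cN$.
\end{proof}

We first produce many closing fields by interpolation. If $\pi$ has $m$ distinct weights, let
\[
D_\pi(A)=\det\bigl(\tr_\pi(A^{j+k})\bigr)_{0\le j,k<m}.
\]
On $T$, this is the product of the multiplicities of the weights $\mu$ times the squared Vandermonde determinant of the values $t^\mu$. So $D_\pi\neq0$. Choose algebraically independent $\chi_1,\dots,\chi_r\in R$ and put $\gamma=\det\kappa(\nabla\chi_i,\nabla\chi_j)$. On $T$ this is the square of their Jacobian, so $\gamma\neq0$.

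\begin{proposition}\label{prop:weight}
Let $\delta=\gamma D_\rho D_{\Ad}\in R\setminus\{0\}$. Then $\delta^2P$ is closing for every field $P$.
\end{proposition}

\begin{proof}
Suppose that $F\in\Cov(\End V_\pi)$ and that $F(t)$ acts by a scalar on each weight space for $t\in T$. Where $D_\pi(t)\ne0$, we can write $F(t)=\sum_{k<m}a_k\pi(t)^k$, and the coefficients solve
\[
\sum_k\tr_\pi(t^{j+k})\,a_k=\tr\bigl(F(t)\pi(t)^j\bigr),\qquad 0\le j<m.
\]
Cramer's rule, continuity and equivariance give $D_\pi F\in\cA_\pi$. In particular, $D_\rho P\in\cL_\rho$ for every field $P$.

Let $(\gamma^{ij})$ be the adjugate of the Gram matrix defining $\gamma$, and put $\Gamma=\sum_{i,j}\gamma^{ij}\nabla\chi_i\otimes\dif\chi_j$. On $T$, this is $\gamma$ times the orthogonal projection onto $\ft_\C$. Each $\dif P(\nabla\chi_i)$ is a field, so
\[
D_\rho\,\dif P\circ\Gamma=\sum_{i,j}\gamma^{ij}\bigl(D_\rho\,\dif P(\nabla\chi_i)\bigr)\otimes\dif\chi_j\in\cN .
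\]
For $t\in T$, the map $\dif P_t$ commutes with $\Ad T$. Therefore $\dif P\circ(\gamma-\Gamma)$ vanishes on $\ft_\C$ and acts by a scalar on each root space, whence $D_{\Ad}\,\dif P\circ(\gamma-\Gamma)\in\cA_{\Ad}$. Adding the two parts gives $\delta\,\dif P\in\cN$. Thus $\dif(\delta^2P)=\delta^2\dif P+2(\delta P)\otimes\dif\delta\in\cN$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

These fields vanish to second order on the zero set of $\delta$, so their equations say nothing about measures carried by that set. To obtain radial fields we start from a local logarithm and approximate it. We say that $F$ vanishes to order $n$ at $s$ if $F(A)=O(\operatorname{dist}(A,s)^n)$.

\begin{lemma}\label{lem:AR}
Let $s\in T$, let $\fm\subset R$ be the ideal of functions vanishing at $s$, and let $M\subset\Cov(U)$ be an $R$-submodule. For every $j$ there is an $n$ such that each $F\in M$ vanishing to order $n$ at $s$ lies in $\fm^jM$.
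\end{lemma}

\begin{proof}
Regard $M$ as a submodule of the finitely generated $R$-module $N=\C[T]\otimes U$. By the Artin--Rees lemma \cite[Corollary~10.10]{AM}, there is a $c$ with $\fm^{j+c}N\cap M\subset\fm^jM$. Let $I\subset\C[T]$ be the ideal of the finite set $\Weyl s$. Invariants separate the $\Weyl$-orbits of the complexified torus, so the Nullstellensatz gives $I^b\subset\fm\,\C[T]$ for some $b$. If $F$ vanishes to order $n$ at $s$, then by equivariance it does so at all points of $\Weyl s$, and $F|_T\in I^nN$. Take $n=b(j+c)$.
\end{proof}

\begin{proposition}\label{prop:radial}
Let $s\in T$.
\begin{enumerate}
\item For every faithful representation $\pi$, the module $\cL_\pi$ contains a field that is radial at $s$.
\item There is a closing field that is radial at $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The local model.} Let $\pi$ be faithful. Near each eigenvalue $\zeta$ of $\pi(s)$, put $f(z)=\Log(z/\zeta)$. Every $A$ close to the conjugacy class of $s$ has the form $h(s\exp x)h^{-1}$ with $x\in\ft$ small, and then $f(\pi(A))=\pi(\Ad_hx)$. Thus $\pi(H(A))=f(\pi(A))$ defines an analytic equivariant map $H$ from an invariant neighborhood of $s$ to $\fg$, with $H(s\exp x)=x$.

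Near each eigenvalue $\zeta$ of $\Ad_s$, put
\[
\tilde f(z)=\frac{\Log(z/\zeta)}{1-z^{-1}} .
\]
This is holomorphic, also for $\zeta=1$, where $\tilde f(1)=1$. We claim that
\begin{equation}\label{eq:dH}
\dif H_A=\tilde f(\Ad_A)
\end{equation}
near $s$. For regular $A=s\exp x$, both sides are the identity on $\ft$, and they agree on the root spaces by \eqref{eq:equivariance}. The claim follows by conjugation and continuity. In particular, $H$ is radial at $s$.

\emph{Proof of (1).} We show more: for every $j\geq 1$ there is $P_j\in\cL_\pi$ such that $P_j-H$ vanishes to order $j$ at $s$. Let $\Pi$ be the orthogonal projection of $\End V_\pi$ onto the orthogonal complement of $\pi(\fg_\C)$. It is equivariant. Choose $n\ge j$ as in Lemma~\ref{lem:AR} for the module $\Pi\cA_\pi$. Choose a polynomial $f_n$ that agrees with $f$ to order $n$ at the eigenvalues of $\pi(s)$, and put $F(A)=f_n(\pi(A))$. Then $F\in\cA_\pi$, and $F-\pi\circ H$ vanishes to order $n$ at $s$. Hence so does $\Pi F$. By Lemma~\ref{lem:AR}, we have $\Pi F=\Pi F'$ for some $F'\in\fm^j\cA_\pi$. Therefore $F-F'=\pi\circ P_j$ with $P_j\in\cL_\pi$. Since $F'$ vanishes to order $j$, so does $P_j-H$. The case $j=2$ is (1).

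\emph{Proof of (2).} Take $\pi=\rho$. By \eqref{eq:leibniz}, the space $M=\{\dif P+N:P\in\cL_\rho,\ N\in\cN\}$ is an $R$-module. Let $\tilde f_j$ be a polynomial that agrees with $\tilde f$ to order $j$ at the eigenvalues of $\Ad_s$. By \eqref{eq:dH}, the element $\dif P_j-\tilde f_j(\Ad)$ of $M$ vanishes to order $j-1$ at $s$. For large $j\geq2$, Lemma~\ref{lem:AR} gives
\[
\dif P_j-\tilde f_j(\Ad)=\sum_ih_i\,(\dif P^{(i)}+N^{(i)}),\qquad h_i\in\fm^2,\quad P^{(i)}\in\cL_\rho,\quad N^{(i)}\in\cN .
\]
Put $P=P_j-\sum_ih_iP^{(i)}\in\cL_\rho$. Then $P-H$ vanishes to order $2$, so $P$ is radial at $s$. Moreover,
\[
\dif P=\tilde f_j(\Ad)+\sum_ih_iN^{(i)}-\sum_iP^{(i)}\otimes\dif h_i\in\cN .
\]
By Lemma~\ref{lem:criterion}, $P$ is closing.
\end{proof}

\subsection{Synthesis}

\begin{theorem}\label{thm:closed}
Every compact connected Lie group $G$ has a radial system $\cP$. For $P\in\cP$, on every graph, and for every edge $e$ and loop $u$ at $\partial_+e$, the twisting $\cT$ and the mergings $\cM(W)$ of all Wilson loops $W$ are Wilson polynomials. Consequently, if all $S_p$ lie in $R$, as for the Haar measure and the Wilson action, then \eqref{eq:LE} is a finite linear relation among expectations of products of Wilson loops, satisfied by every Gibbs measure. For general smooth $S_p$, the integrands in its last sum are uniform limits of Wilson polynomials.
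\end{theorem}

\begin{proof}
The module of closing fields is finitely generated and stable under conjugation. So it has a finite set $\cP$ of real generators. By Proposition~\ref{prop:radial}(2), this is a radial system. Substituting holonomies of loops with a common base point into an element of $\cW_2$ gives an element of $\cW$. The remaining statements follow from Lemma~\ref{lem:ibp} and from the fact that the character expansion of a smooth class function converges in $C^1$.
\end{proof}

All these equations are generated by the finitely many polynomials $\sT_P$ and $\sM_P(\tr_{\rho_i};\cdot,\cdot)$, $P\in\cP$, which depend on neither the graph nor the action. We also obtain a closed form of the second-order equation of \cite{DM}, for an arbitrary density.

\begin{corollary}[Weighted Wilson loops]\label{cor:weighted}
Let $W_i=W_{\delta^3h_i,\,l_i}$ with $h_i\in R$ and with $\delta$ as in Proposition~\ref{prop:weight}, and let $F=W_1\cdots W_q$. Take the Laplacian $\Delta$ and the differentials in the variable $g_e$. Then $\Delta W_i$ and $\langle\dif W_i,\dif W_k\rangle$ are Wilson polynomials. Hence, for every smooth density $\nu$, the identity $\int\Delta F\,\nu\,\dif g_e=\int F\,\Delta\nu\,\dif g_e$ contains only Wilson polynomials apart from $\nu$ and $\Delta\nu$.
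\end{corollary}

\begin{proof}
The field $\nabla(\delta^3h_i)=\delta^2(3h_i\nabla\delta+\delta\nabla h_i)$ is closing. Apply \eqref{eq:gradient} and Lemma~\ref{lem:ibp}.
\end{proof}

\section{Completeness of the loop equations}

In this section $\cP$ is any radial system for $G$. We assume the following about the graph.
\begin{enumerate}
\item[(C)] $\Lambda$ is connected and has an edge, and after deleting any one edge it is still connected and contains a cycle.
\end{enumerate}
Equivalently, $\Lambda$ is connected, has no bridges, and has at least two independent cycles. Examples are $\Z^d$ for $d\ge2$ and boxes in $\Z^d$ containing at least two plaquettes.

\begin{theorem}\label{thm:complete}
Let $G$ be a compact connected Lie group with a radial system $\cP$, let $\Lambda$ satisfy \textup{(C)}, and fix an action. A probability measure on $\Omega$ satisfies \eqref{eq:LE} for all $P\in\cP$ and all $e,u,W_1,\dots,W_q$ if and only if its average over the gauge group is a Gibbs measure.
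\end{theorem}

\begin{corollary}[Finite graphs]
Suppose in addition that $\Lambda$ is finite and that all $S_p$ lie in $R$. Then the Yang--Mills expectation is the only linear functional on $\cW$ that sends $1$ to $1$, is nonnegative on nonnegative functions, and satisfies these equations.
\end{corollary}

\begin{proof}
By the Hahn--Banach and Riesz theorems, such a functional is integration against a probability measure on $\Omega$. The Gibbs measure is unique.
\end{proof}

The proof of the theorem has three ingredients. Radial fields force the holonomy of a simple loop to be generic. Generic configurations are separated by Wilson loops. Finally, radial fields prevent the holonomy group from being a proper subgroup of $G$.

\subsection{Generic holonomies}

Call $A\in G$ \emph{generic} if it topologically generates a maximal torus and the vectors $P(A)$, $P\in\cP$, span the Lie algebra of this torus. The generic elements form a conjugation-invariant Borel set.

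\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item Haar-almost every element of $G$ is generic.
\item Let $m$ be a finite positive measure on $G$ such that
\begin{equation}\label{eq:class}
\int\bigl(\dif h(P)+h\tr\dif P\bigr)\,\dif m=0\qquad(h\in R,\ P\in\cP).
\end{equation}
Then every conjugation-invariant Borel set of Haar measure zero is $m$-null.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Weyl integration formula, a conjugation-invariant set is Haar-null if and only if it meets $T$ in a Lebesgue-null set.

(1) Almost every $t\in T$ generates $T$. Let $F_t\subset\ft$ be the span of the $P(t)$, $P\in\cP$. By analyticity, $\dim F_t$ is maximal on an open set of full measure, and there $F_t$ depends continuously on $t$. Let $s$ be in this set and let $P$ be a real field in the span of $\cP$ that is radial at $s$. For $x\in\ft$, the vector $\varepsilon^{-1}P(s\exp\varepsilon x)\in F_{s\exp\varepsilon x}$ tends to $x$ as $\varepsilon\to0$. Hence $F_s=\ft$.

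(2) By \eqref{eq:leibniz}, equation \eqref{eq:class} holds for all $P$ in the $R$-span of $\cP$. Let $\bar m$ be the $\Weyl$-invariant measure on $T$ that gives class functions the same integrals as $m$. The vector field $P|_T$ and the function $\tr\dif P$ are $\Weyl$-invariant. Averaging over $\Weyl$ shows that \eqref{eq:class} holds for $\bar m$ and all $h\in\C[T]$, and hence for all $h\in C^1(T)$. Here the trace is still taken on $\fg$.

Fix $s\in T$ and a real $P$ in the span that is radial at $s$. For small $x\in\ft$ we have
\[
P(s\exp x)=x+O(|x|^2),\qquad \tr\dif P_{s\exp x}\ge r-O(|x|).
\]
Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. For small $\varepsilon$, put $h_\varepsilon(s\exp x)=\psi(|x|^2/\varepsilon^2)$, extended by zero, and $J(\varepsilon)=\int h_\varepsilon\,\dif\bar m$. Then $\partial_\varepsilon h_\varepsilon\ge0$ and $\dif h_\varepsilon(P)=-(1+O(\varepsilon))\,\varepsilon\,\partial_\varepsilon h_\varepsilon$, uniformly on $T$. So \eqref{eq:class} yields
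\[
\varepsilon J'(\varepsilon)\ge(r-C\varepsilon)J(\varepsilon)
\]
for some constant $C$. Thus $\varepsilon^{-r}\exp(C\varepsilon)J(\varepsilon)$ is nondecreasing, and $J(\varepsilon)=O(\varepsilon^r)$. This shows that $\bar m$ has finite upper Lebesgue density at every point $s$. A singular measure has infinite density almost everywhere with respect to itself \cite[Theorem~7.15]{Rud}. Hence $\bar m$ is absolutely continuous.
\end{proof}

Choose a spanning tree of $\Lambda$ and a root. Each edge $f$ outside the tree determines a loop $l^f$ at the root that traverses $f$ once and otherwise stays in the tree. Two configurations are gauge equivalent if and only if the families $(g(l^f))_f$ are simultaneously conjugate. Let $\Omega'$ be the set of configurations for which all $g(l^f)$ are generic.

\begin{lemma}\label{lem:separation}
Let $\mu$ and $\mu'$ be finite gauge-invariant positive measures that agree on $\cW$. If $\mu$ is concentrated on $\Omega'$, then $\mu=\mu'$.
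\end{lemma}

\begin{proof}
We first show that if $g\in\Omega'$ and $g'$ have the same Wilson loops, then they are gauge equivalent. Consider the closed subgroup of $G\times G$ generated by the pairs $(g(l^f),g'(l^f))$. Characters agree on the two components of each of its elements, so these components are conjugate. Both projections are therefore injective, and the subgroup is the graph of an isomorphism $\theta\colon L\to L'$ of closed subgroups of $G$. The group $L$ is topologically generated by tori, so it is connected. After conjugating $g$ and $g'$, we may assume for one $f$ that $g(l^f)=g'(l^f)$ generates $T$. Then $\theta$ fixes $T$ pointwise, so $L$ and $L'$ have the same roots. Since the root spaces of $G$ are one-dimensional, $L=L'$. An automorphism of a compact connected Lie group that fixes a maximal torus pointwise is inner \cite[Chapter~IX, \S4]{Bou}. This proves the claim.

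Let $w\colon\Omega\to\C^{\mathbb N}$ list the Wilson loops of all irreducible characters. By the Stone--Weierstrass theorem, $w_*\mu=w_*\mu'$. Characters separate conjugacy classes, so $\Omega'$ is the preimage of a Borel set under $w$. Hence $\mu'$ is also concentrated on $\Omega'$. For a continuous real gauge-invariant function $F$, the function $F^*(z)=\max_{w^{-1}(z)}F$ is upper semicontinuous on $w(\Omega)$, and $F=F^*\circ w$ on $\Omega'$ by the claim. So $\int F\,\dif\mu=\int F\,\dif\mu'$. These integrals determine a gauge-invariant measure.
\end{proof}

\subsection{A characterization of the Haar measure}

\begin{proposition}\label{prop:haar}
Let $x\in G$ be generic, and let $m$ be a probability measure on $G$ that is concentrated on the generic elements. Suppose that
\begin{equation}\label{eq:fibre}
\int\bigl(\dif\phi(\Xi)+\phi\tr\dif\Xi\bigr)\,\dif m=0\qquad(\phi\in C^\infty(G))
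\end{equation}
for all maps $\Xi(y)=P(w(x,y))$, where $P\in\cP$ and $w$ is a word. Then $m$ is the Haar measure.
\end{proposition}

\begin{proof}
We may assume that $x$ generates $T$. Call the maps $\Xi$ in the statement \emph{basic}, and let $\cX$ be their span over the smooth real functions on $G$. Equation \eqref{eq:fibre} holds for all $\Xi\in\cX$. Let $\varphi_\tau$ be the flow of $y\mapsto y\,\Xi(y)$ and let $J_\tau>0$ be its Jacobian. Differentiating in $\tau$ shows that \eqref{eq:fibre} is equivalent to
\begin{equation}\label{eq:flow}
\int J_\tau\cdot(\phi\circ\varphi_\tau)\,\dif m=\int\phi\,\dif m
\end{equation}
for all $\tau$ and all smooth, hence all bounded Borel, functions $\phi$.

Let $L(y)$ be the closed subgroup generated by $x$ and $y$. It contains $T$, and it is connected for $m$-almost every $y$. Only finitely many closed subgroups $K$ contain $T$, because $K^\circ$ is determined by its roots and $K=K^\circ N_K(T)$.

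Let $L\supset T$ be closed and connected, with Lie algebra $\fl$. For $y\in L$, the element $w(x,y)$ lies in a maximal torus of $L$, which is also maximal in $G$. Hence $\Xi(L)\subset\fl$ for all $\Xi\in\cX$. If $L(y)=L$, then the basic values $\Xi(y)$ span $\fl$. Indeed, they include all $\Ad_{w(x,y)}P(x)$, so their span contains $\Ad_L\ft=\fl$.

\emph{Step 1: $L(y)=G$ almost surely.} Otherwise there is a connected $L\neq G$ with $m\{y:L(y)=L\}>0$. The flows preserve $L$, so the restriction $m|_L$ satisfies \eqref{eq:flow} and \eqref{eq:fibre}, and its support is invariant under the flows. The support contains a point $y_0$ with $L(y_0)=L$. Choose basic $\Xi_1,\dots,\Xi_n$ whose values at $y_0$ form a basis of $\fl$. Composing their flows shows that the support contains a neighborhood of $y_0$ in $L$.

For $\Xi\in\cX$ and $y\in L$, the map $\dif\Xi_y$ preserves $\fl$. Let $\beta(\Xi)(y)$ be its trace on $\fg/\fl$. Then $\beta(\phi\,\Xi)=\phi\,\beta(\Xi)$ for smooth $\phi$, because $\Xi\otimes\dif\phi$ has image in $\fl$.

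On $L$, let $b=\det(\Xi_1,\dots,\Xi_n)$, with determinants taken in $\fl$. This function is analytic, and $b(y_0)\ne0$. For an analytic $\Xi\in\cX$, let $b_i$ be the same determinant with $\Xi_i$ replaced by $\Xi$. Extend $b$ and $b_i$ smoothly to $G$. By Cramer's rule, $\Xi'=b\,\Xi-\sum_ib_i\Xi_i\in\cX$ vanishes on $L$. So $\tr\dif\Xi'=\beta(\Xi')$ on $L$, and \eqref{eq:fibre} for $m|_L$ shows that this function vanishes on the support of $m|_L$. By analyticity,
\[
b\,\beta(\Xi)=\sum_ib_i\,\beta(\Xi_i)\qquad\text{on all of }L .
\]
All $b_i$ vanish wherever $\Xi$ does. Consequently,
\begin{equation}\label{eq:zero}
y\in L,\quad \Xi(y)=0,\quad\beta(\Xi)(y)\ne0\quad\Longrightarrow\quad b(y)=0 .
\end{equation}

Let $\Sigma$ be the set of $s\in L$ for which $\Ad_s$ has a nonzero fixed vector in $\fg/\fl$. For $s\in\Sigma$, take a real field $P$ in the span of $\cP$ that is radial at $s$. For $k\in\Z$, the map $\Xi(y)=P(x^ky)$ is analytic and belongs to $\cX$. At $y=x^{-k}s$ it vanishes, and $\dif\Xi_y=\dif P_s$. So $\beta(\Xi)(y)$ is the dimension of the fixed space of $\Ad_s$ in $\fg/\fl$, which is positive. By \eqref{eq:zero}, $b$ vanishes on $x^{-k}\Sigma$ for all $k$. By continuity, it vanishes on $T\cdot\Sigma$.

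We show that $T\cdot\Sigma$ has interior points in $L$. Let $\alpha$ be a root of $G$ that is not a root of $L$. No root of $L$ is proportional to $\alpha$. Hence the identity component of $\ker\alpha\subset T$ contains an element $t_0$ that is regular in $L$. The map $L/T\times T\to L$, $(hT,t)\mapsto hth^{-1}$, is a local diffeomorphism at $(T,t_0)$. It sends $L/T\times\ker\alpha$ into $\Sigma$. So $\Sigma$ contains a hypersurface of $L$ through $t_0$ that is transversal to $T$. Multiplication from $T$ times this hypersurface to $L$ is a submersion at $(1,t_0)$, as required. Since $b$ is analytic and $L$ is connected, $b=0$. This contradicts $b(y_0)\ne0$.

\emph{Step 2.} The set $U=\{y:L(y)=G\}$ is the complement of the finitely many proper closed subgroups containing $T$. Each of them has codimension at least $2$, since roots come in pairs. So $U$ is open, connected and of full Haar measure, and $m(U)=1$ by Step~1. On $U$ the basic maps span $\fg$ at every point. By a partition of unity, $\cX$ contains every smooth map $G\to\fg$ with compact support in $U$. Now \eqref{eq:fibre} says that all derivatives of the distribution $m|_U$ vanish. Hence $m|_U$ is a constant multiple of the Haar measure, and the constant is $1$.
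\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

All integrands in \eqref{eq:LE} are gauge invariant. We may therefore assume that the measure $\mu$ is gauge invariant. If $\mu$ is a Gibbs measure, the equations hold by Lemma~\ref{lem:ibp}. Suppose conversely that they hold.

\emph{Step 1: removing the action.} For an edge $e$, put $\mu_e=\exp(-S_e)\,\mu$. This measure is gauge invariant and has the same null sets as $\mu$. For $X=X_{P,u,e}$ with $P\in\cP$, write $\cD F=XF+F\Div X$. Equation \eqref{eq:LEshort} holds for all $F\in\cW$. Each class function $\exp(-S_p)$ is a $C^1$-limit of elements of $R$, so \eqref{eq:LEshort} also holds for $F\exp(-S_e)$. This gives
\begin{equation}\label{eq:free}
\int\cD F\,\dif\mu_e=0\qquad(F\in\cW).
\end{equation}

\emph{Step 2: genericity.} Let $l$ be a loop that traverses some edge $e$ exactly once. After a cyclic rotation, and possibly an inversion, it becomes a loop $u$ at $\partial_+e$ with $g(u)=Cg_e$, where $C$ does not depend on $g_e$. For $F=W_{h,u}$, equation \eqref{eq:free} says that the image of $\mu_e$ under $g\mapsto g(u)$ satisfies \eqref{eq:class}. Inversion preserves conjugation-invariant Haar-null sets. By Lemma~\ref{lem:generic}, $g(l)$ is therefore generic $\mu$-almost surely. In particular, $\mu(\Omega')=1$.

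\emph{Step 3: smooth test functions.} Fix $e$ and $X$ as in Step~1. The vector field $X$ involves only a finite product $G^n$ of edge variables. Let $\varphi_\tau$ be its flow, and put
\[
U_\tau F=\exp\Bigl(\int_0^\tau(\Div X)\circ\varphi_\sigma\,\dif\sigma\Bigr)\,F\circ\varphi_\tau .
\]
This is a one-parameter group with generator $\cD$, and it commutes with gauge transformations.

Matrix coefficients extend holomorphically to the complexification $G_\C$. Hence so do $X$, $\Div X$ and every $F\in\cW$. By compactness of $G^n$, there is $\tau_0>0$ such that the flow in $G_\C^n$ starting on $G^n$ exists for all complex $|\tau|<2\tau_0$. For every $F\in\cW$, the function $\tau\mapsto U_\tau F(g)$ is then holomorphic, and it is bounded on $|\tau|\le\tau_0$ uniformly in $g$. So
\[
U_\tau F=\sum_{k\ge0}\frac{\tau^k}{k!}\,\cD^kF\qquad(|\tau|<\tau_0),
\]
uniformly on $\Omega$, with $\tau_0$ independent of $F$. Since $P$ is closing, $\cD$ maps $\cW$ into itself. By \eqref{eq:free}, the terms with $k\ge1$ have integral zero. Thus, for real $|\tau|<\tau_0$, the positive gauge-invariant measure $F\mapsto\int U_\tau F\,\dif\mu_e$ agrees with $\mu_e$ on $\cW$. By Step~2 and Lemma~\ref{lem:separation}, it equals $\mu_e$. Differentiating at $\tau=0$, we find that \eqref{eq:free} holds for all smooth functions $F$ of finitely many edges.

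\emph{Step 4: conditioning.} By (C), there is a loop $u_0$ at $\partial_+e$ that avoids $e$ and traverses some edge exactly once. There is also a path $c$ from $\partial_+e$ to $\partial_-e$ that avoids $e$. Put
\[
x=g(u_0),\qquad y=g(c)\,g_e .
\]
By Step~2, both are almost surely generic. Apply Step~3 to all words $u$ in the loops $u_0$ and $ce$, and to products of a function of $g_e$ with a function of the other edges. It suffices to use countably many functions of $g_e$ that are dense in $C^1(G)$. We conclude that, for almost all values of the other edges, the conditional law of $y$ under $\mu_e$ satisfies the hypotheses of Proposition~\ref{prop:haar}. So this law is the Haar measure, and the same is true of the conditional law of $g_e$. Under $\mu$, the conditional law of $g_e$ is therefore proportional to $\exp(S_e)\,\dif g_e$. Since $e$ was arbitrary, $\mu$ is a Gibbs measure. \qed

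\section{Examples}

\subsection{Defining representation of $\mathrm{U}(N)$}

With $\kappa(\xi,\eta)=-\tr(\xi\eta)$, the gradient of the trace is the field $P(A)=-A$. Here
\[
\sM_P(\tr;A,B)=-\tr(AB),\qquad\sT_P(A,B)=-\tr(AB)\tr(B^{-1}).
\]
This field is already closing, and \eqref{eq:LE} is the familiar single-location equation with its mergers, splittings and deformations \cite{CPS}.

\subsection{Irreducible 7-dimensional representation of $G_2$}

We regard $G_2$ as a subgroup of $\mathrm{SO}(7)$, acting on $V=\C^7$. The standard maximal torus $T'$ of $\mathrm{SO}(7)$ consists of matrices with eigenvalues $1,z_1^{\pm1},z_2^{\pm1},z_3^{\pm1}$. The torus $T$ of $G_2$ is given by $z_1z_2z_3=1$, and $\ft_\C\subset\ft'_\C=\C^3$ is the plane on which the coordinates sum to zero. We use the decomposition
\[
\Lambda^2V\cong\mathfrak{so}(7)_\C\cong(\fg_2)_\C\oplus V .
\]
Put $p_k(A)=\tr A^k$. The fundamental characters are $p_1$ and $\frac12(p_1^2-p_2)-p_1$, so $R=\C[p_1,p_2]$.

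\begin{proposition}\label{prop:notclosed}
For $G_2$, the merging $\tr(A\xi^a)\tr(B\xi^a)$ does not belong to $\cW_2$.
\end{proposition}

\begin{proof}
Let $t_1,t_2\in T$ be the involutions with $z=(1,-1,-1)$ and $z=(-1,1,-1)$. Restrict functions to $A=t_1\exp x$ and $B=t_2\exp y$, with $x,y\in\ft$. A generator of $\cW_2$ becomes $\chi(t_1^mt_2^n\exp(mx+ny))$. This is an even function of $mx+ny$, since all $\chi\in R$ are invariant under inversion. Its Taylor series thus has no linear term, and the part that is bilinear in $x$ and $y$ is symmetric under $x\leftrightarrow y$. These two properties together are preserved by sums and products, so they hold for all elements of $\cW_2$.

The merging equals $\kappa(\nabla p_1(A),\nabla p_1(B))$. Its bilinear part is $\kappa(H_1x,H_2y)$, where $H_i$ is the Hessian of $p_1|_T$ at $t_i$. This is symmetric only if $H_1$ and $H_2$ commute. In angle coordinates with $x_1+x_2+x_3=0$,
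\[
p_1(t_i\exp x)=-1+(x_1^2+x_2^2+x_3^2)-2x_i^2+O(|x|^4).
\]
So $H_i$ is a nonzero multiple of $1-\frac43\Pi_i$, where $\Pi_1$ and $\Pi_2$ are the orthogonal projections onto the lines through $(2,-1,-1)$ and $(-1,2,-1)$. These lines are neither parallel nor orthogonal. Hence $H_1$ and $H_2$ do not commute.
\end{proof}

We now give closed rules. All coefficients below are evaluated at $A$. For $A\in\mathrm{SO}(7)$, put
\[
Y_k=A^k-A^{-k},\qquad c_2=1+p_1,\qquad c_3=\tfrac12(p_1^2+p_2)-1,
\]
and define
\[
Q_2=Y_2-c_2Y_1,\qquad Q_3=Y_3-c_3Y_1 .
\]
To state the twisting, let $\Theta=A+A^{-1}$ and
\begin{gather*}
Z=\Theta^3-(p_1-1)\Theta^2+\tfrac12(p_1^2-2p_1-p_2-4)\Theta-(p_2+1),\\
q_k(z)=\sum_{i=1-k}^kz^i-c_k(1+z),\qquad L_2=q_2(A),\qquad L_3=q_3(A)-Z,\\
N_2=A,\qquad N_3=p_1A+A^2,\\
\tau_k(A,B)=\sum_{i=1}^k\Bigl(\tr(A^iB)\tr(A^{k-i}B^{-1})-\tr(A^iBA^{i-k}B)\Bigr).
\end{gather*}

\begin{theorem}\label{thm:G2}
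For $A\in G_2$, the matrices $Q_2(A)$ and $Q_3(A)$ lie in $\fg_2$, and $\{Q_2,Q_3\}$ is a radial system. For $k=2,3$ and $A,B\in G_2$,
\begin{align}
\sM_{Q_k}(\tr;A,B)&=\tr(A^kB)-\tr(A^{-k}B)-c_k\bigl(\tr(AB)-\tr(A^{-1}B)\bigr),\label{eq:G2M}\\
\sT_{Q_k}(A,B)&=\tau_k(A,B)-c_k\,\tau_1(A,B)-\tr(N_kBY_1B^{-1})-\tr(L_kB).\label{eq:G2T}
\end{align}
In particular, for the $G_2$ Wilson action on a graph satisfying \textup{(C)}, the resulting equations \eqref{eq:LE} involve only traces of holonomies in $V$, and they characterize the Gibbs measures among the gauge-invariant probability measures.
\end{theorem}

\begin{proof}
\emph{Tangency.} On $T'$, put $x_j=z_j+z_j^{-1}$ and $\omega_k=\sum_j(z_j^k-z_j^{-k})$. Thus $\omega_k$ is the sum of the coordinates of $Y_k\in\ft'$. On $T$ we have
\[
\sum_jx_j=p_1-1,\qquad\sum_{i<j}x_ix_j=\tfrac12(p_1^2-2p_1-p_2-4),\qquad x_1x_2x_3=p_2+1 .
\]
It follows that $Z=\prod_j(\Theta-x_j)$. Still on $T$, we have $\omega_k=\prod_j(z_j^k-1)$, so
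\[
\omega_2=\omega_1\prod_j(1+z_j)=c_2\,\omega_1,\qquad\omega_3=\omega_1\prod_j(1+x_j)=c_3\,\omega_1 .
\]
Hence $Q_k(T)\subset\ft$, and $Q_k(G_2)\subset\fg_2$ by equivariance. The symmetric functions above and Newton's identity also give, on $T$,
\begin{equation}\label{eq:G2relations}
\begin{gathered}
\omega_1^2=-\prod_j(2-x_j)=2p_2-p_1^2+6p_1-7,\\
2p_3=-p_1^3+3p_1p_2+3p_1^2+3p_2+6p_1 .
\end{gathered}
\end{equation}

\emph{Merging.} Formula \eqref{eq:G2M} is the expansion of $\tr(Q_k(A)B)$. Similarly, $\sM_{Q_k}(p_2;A,B)=2\tr(Q_k(A)B^2)$ lies in $\cW_2$.

\emph{Twisting.} Regard $Q_k$ as a field on $\mathrm{SO}(7)$. For $A,B\in G_2$, the map $\dif Q_k\circ\Ad_B$ on $\mathfrak{so}(7)$ preserves $\fg_2$. So $\sT_{Q_k}$ is its trace on $\mathfrak{so}(7)$ minus its trace on the quotient, which we identify with $V$.

We have $\dif Y_k(\eta)=\sum_{i=1}^k(A^i\eta A^{k-i}+A^{i-k}\eta A^{-i})$. On $\mathfrak{so}(7)$, a map of the form $\eta\mapsto M\eta M'+M'^{\top}\eta M^{\top}$ has trace $\tr M\tr M'-\tr(MM'^{\top})$. Taking $M=A^iB$ and $M'=B^{-1}A^{k-i}$ shows that $\dif Y_k\circ\Ad_B$ has trace $\tau_k(A,B)$. Since $\dif c_k(\eta)=\tr(N_k\eta)$, the trace of $\dif Q_k\circ\Ad_B$ on $\mathfrak{so}(7)$ is given by the first three terms of \eqref{eq:G2T}.

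It remains to show that the map induced by $\dif Q_k$ on the quotient $V$ is $L_k$. By equivariance and continuity, we may take $A\in T$ with seven distinct eigenvalues. The induced map commutes with $T$, so it is diagonal in the weight basis. By \eqref{eq:equivariance} for $\mathrm{SO}(7)$, on the line where $A$ has eigenvalue $z\ne1$ it acts by
\[
\frac{z^k-z^{-k}-c_k(z-z^{-1})}{1-z^{-1}}=q_k(z).
\]
As $Z$ vanishes on these lines, this agrees with $L_k$.

The zero weight line is $\ft'_\C/\ft_\C$, and it is spanned by $(1,1,1)$. Let $\partial=\sum_jz_j\,\partial/\partial z_j$ on $T'$, so that $\partial\omega_k=k(p_k-1)$ and $\partial p_k=k\omega_k$. The eigenvalue on this line is
\[
\lambda_k=\tfrac13\,\partial(\omega_k-c_k\omega_1)=\tfrac13\bigl(k(p_k-1)-c_k(p_1-1)-\omega_1\,\partial c_k\bigr).
\]
On $T$ we have $\partial c_2=\omega_1$ and $\partial c_3=p_1\omega_1+\omega_2=(1+2p_1)\omega_1$. Substituting \eqref{eq:G2relations} gives
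\[
\lambda_2=4-2c_2=q_2(1),\qquad\lambda_3=6-2c_3+\omega_1^2=q_3(1)+\omega_1^2 .
\]
Since $Z$ acts on this line by $-\omega_1^2$, these are the eigenvalues of $L_2$ and $L_3$. This proves \eqref{eq:G2T}. In particular, $Q_2$ and $Q_3$ are closing.

\emph{Radial fields.} By Proposition~\ref{prop:radial}(1), it suffices to show that $Q_2$ and $Q_3$ span $\cL_\pi$ for the representation $\pi$ on $V$. An element $P\in\cL_\pi$ is an antisymmetric $R$-linear combination of powers of $A$, hence an $R$-linear combination of the $Y_k$. Each $Y_k$ is $Y_1$ times a monic polynomial of degree $k-1$ in $\Theta$, and $Y_1Z=0$. So $P$ is an $R$-linear combination of $Y_1,Y_2,Y_3$. After subtracting multiples of $Q_2$ and $Q_3$, we are left with a field $hY_1$, $h\in R$, with values in $(\fg_2)_\C$. Then $h\omega_1=0$ on $T$, and so $h=0$.

The last assertion follows from Theorems~\ref{thm:closed} and~\ref{thm:complete}, since $R=\C[p_1,p_2]$.
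\end{proof}

Setting $B=1$ in \eqref{eq:G2T} gives $\tr\dif Q_2=4(p_2-p_1^2)$, the divergence used in the introduction.

\begin{remark}\label{rem:cycle}
Theorem~\ref{thm:complete} fails if $\Lambda$ is a single cycle. Take $G=G_2$, the radial system above and the zero action. Every $g(u)$ is a power $A^n$ of the holonomy $A$ of the cycle, and $X$ moves $A$ in the direction $Q_k(A^n)$. On $T$, the $j$-th coordinate of $Q_k(A^n)$ is divisible by $1+z_j$. Since $1+\tr A=\prod_j(1+z_j)$, all flows preserve the sign of $1+\tr A$. The set $\{\tr A<-1\}$ is open, and it contains the element with $z_1=z_2=z_3=\exp(2\pi\mathrm i/3)$. The Haar measure conditioned on this set therefore solves all the equations, although it is not the Gibbs measure.
\end{remark}

\end{document}
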